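# On the Number of Scenarios Required by Decision-Dependent Distributional Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-scenario models for distributionally robust optimization (DRO) with decision-dependent ambiguity assume that one list of scenarios supports a distribution with the prescribed moments at every decision. We ask how short this list can be. Motivated by pricing and facility location, we consider $m$ demands whose means are affine in $n$ decisions, with mean tolerances and variance bounds. For every instance, an explicit log-determinant program gives the minimum number of scenarios, up to a polynomial factor and a universal rescaling of the sensitivity matrix. When means are matched exactly, the rescaling constant is $\sqrt{2/(\pi e)}$, and it is optimal. A local search with polynomially many convex subproblems produces both a sampling distribution for the scenarios and a certificate for the lower bound. The zero-tolerance program also governs how many scenarios are needed to exclude postdecision disappointment for every convex recourse function. With the total sensitivity of each demand held fixed, the answer ranges from $O(m)$ to exponential. The decision-independent model needs at most two scenarios to match its moments.

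## 1. Introduction

Decision-dependent DRO lets a decision change the distributions against which it is evaluated (Luo and Mehrotra 2020). Rahimian and Mehrotra (2026) weigh the benefit of this feature against its computational cost. They assume that all distributions share $N$ fixed scenarios and that the ambiguity set is nonempty at every decision. Their reformulation has one recourse block per scenario, and they compare decision-dependent and decision-independent models at equal $N$.

These two assumptions constrain $N$ itself. Without decision dependence, the two scenarios $\mu\pm\sigma$ match any marginal means and variances. With it, reweighting the same scenarios must follow the mean wherever the decision moves it. Scenarios far apart can surround all the means, but they violate the variance bounds. How many scenarios are needed when they are placed as well as possible? Which feature of the demand model determines this number? Do mean tolerances reduce it?

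We answer these questions for every affine model of the mean.

### 1.1. Representative Applications

In both applications of Rahimian and Mehrotra (2026), the ambiguity set consists of the probability vectors $p$ on the scenarios such that, for all $j\in[m]$,

$$
|\mathbb E_p\xi_j-\mu_j(x)|\le\tau_\mu\,\mu_j(x),\qquad 
\underline\tau_\sigma S_j(x)\le \mathbb E_p\xi_j^2\le\overline\tau_\sigma S_j(x). \tag{1}
$$

Here $\mu$ is affine, $S_j=\mu_j^2+\sigma_j^2$, and $0\le\underline\tau_\sigma\le1\le\overline\tau_\sigma$.

**1.1.1. Multiproduct Newsvendor Problem.** The moments depend on prices, which range over a box. Substitution can spread the response of each demand over all prices.

**1.1.2. Facility Location Problem.** The decision opens $k$ of $n$ sites. Distance decay concentrates the response of each demand on nearby sites.

### 1.2. Contributions

- We bound the minimum number of scenarios from both sides by one log-determinant program, for all sensitivity matrices and tolerances (Theorem 1). For exact means, neither scaling constant can be improved.
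- We give a finitely convergent algorithm that designs the scenarios and certifies the lower bound (Theorem 2).
- We bound the number of scenarios needed for the DRO value to dominate the true expected cost of every convex recourse function (Theorem 3). The lower bound holds however large the mean tolerances are.

### 1.3. Literature Review

**1.3.1. Finite Supports for Moment Problems.** Carathéodory's theorem gives a small support for one moment vector. Hayakawa et al. (2021) relate the sample size needed to capture a vector in a convex hull to its halfspace depth. Liu et al. (2019) bound the error caused by discretizing an ambiguity set. For a family of distributions, You et al. (2026) show that $r+1$ shared scenarios are necessary and sufficient to match means of affine dimension $r$. That count involves no variance bound.

**1.3.2. Unbiased Quantization.** A support that matches means exactly is an unbiased quantizer. For the Euclidean ball with Euclidean error, Gandikota et al. (2019) and Safaryan et al. (2020) obtain matching bounds on its size. Eisenbrand et al. (2026) approximate zonotopes by polytopes with polynomially many vertices. Nikolov and Tang (2023) prove that correlated Gaussian noise is nearly optimal for unbiased estimation when the constraint is privacy rather than support size.

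**1.3.3. Distinguishing Features of this Work.** We allow an arbitrary linear image of a box, with a separate bias bound and variance bound for each coordinate. To our knowledge, the published literature contains no two-sided bound in this setting.

Several tools are borrowed. The upper bound uses $\varepsilon$-nets (Haussler and Welzl 1987) and a comparison of depth with relative entropy, related to that of Brazitikos and Chasapis (2024) for halfspaces. The lower bound adapts the determinant inequality and transport argument of Ball (1991) and Barthe (1998). At zero tolerance, our dual has the form of the broadcast-capacity program of Yu and Lan (2007). Positive tolerances make the dual nonconcave, and we handle them with a row-splitting argument (Lemma EC.4).

### 1.4. Organization

Section 2 formulates the problem, Section 3 states the characterization, and Section 4 gives the algorithm. Section 5 treats explicit instances and out-of-sample performance, and Section 6 concludes. All proofs are in the Electronic Companion (EC).

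**Notation.** We write $[n]=\{1,\dots,n\}$, $e_j$ for a unit vector, and $\mathbf 1$ for the all-ones vector. The rows of $A$ and $B$ are $a_j^\top$ and $b_j^\top$. We set $W=\operatorname{diag}(w)$ and $D=\operatorname{diag}(d)$. Logarithms are natural, and

$$
c_0=\sqrt{2/(\pi e)},\qquad U(v)=1000\,m\,(1+\log v)^2\,v\quad(v\ge1).
$$

## 2. Problem Formulation

We consider problems of the form $\min_{x}\max_{p\in\mathcal P(x)}\mathbb E_p[h(x,\xi)]$ under the first two assumptions of Rahimian and Mehrotra (2026).

**A1 (Common Finite Support).** All distributions are supported on one finite set $\Xi\subset\mathbb R^m$ that does not depend on $x$.

**A2 (Nonemptiness).** The set $\mathcal P(x)$ is nonempty for every feasible $x$.

### 2.1. Standardized Ambiguity Set

Let $A\in\mathbb R^{m\times n}$ be the *sensitivity matrix*, and let $\tau\in[0,1]^m$. For $x\in[-1,1]^n$, let $\mathcal P(x)$ be the polytope of probability vectors on $\Xi$ satisfying

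$$
|\mathbb E_p\xi_j-a_j^\top x|\le\tau_j,\qquad \mathbb E_p(\xi_j-a_j^\top x)^2\le1,\qquad j\in[m]. \tag{2}
$$

Tolerances above one would be redundant. We call $\Xi$ *admissible* if A2 holds, and we write $N^*(A,\tau)$ for the smallest size of an admissible set. The scenarios may be placed anywhere.

### 2.2. Reduction of the Applications

Consider (1) on a compact set $\mathcal X$, with $\mu_j>0$ and $S_j$ bounded. Suppose that, for some matrix $T$ and some $\alpha>0$,

$$
x_0+\alpha T[-1,1]^n\subseteq\operatorname{conv}\mathcal X\subseteq x_0+T[-1,1]^n .
$$

A price box has $\alpha=1$. For facility location, take $x_0=\frac kn\mathbf 1$, $T=\frac12(I-\frac1n\mathbf 1\mathbf 1^\top)$, and $\alpha=\min\{k,n-k\}/n$.

Put $\nu_j=\overline\tau_\sigma S_j-\mu_j^2$. Let $R_j=0$ if $\mathcal X$ is convex, and otherwise let $R_j$ be half the range of $\mu_j$ on $\mathcal X$.

**Proposition 1.** *Suppose that $s_j>0$, $t_j\in[0,s_j]$, and $\Lambda\ge1$ satisfy, throughout $\mathcal X$,*

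$$
t_j\le\tau_\mu\mu_j\le\Lambda t_j,\qquad s_j^2+2t_j\mu_j\le\nu_j,\qquad \sqrt{\nu_j+2\tau_\mu\mu_j^2}+R_j\le\Lambda s_j .
$$

*Set $a_j=T^\top\nabla\mu_j/s_j$ and $\tau_j=t_j/s_j$. Then the smallest support satisfying A2 for (1) has size between $N^*(\alpha A/\Lambda,\tau)$ and $(2m+1)N^*(A,\tau)$.*

One can choose $\Lambda$ independently of $m$ and $n$ when the parameters of (1) are fixed, each $\mu_j$ varies by a bounded factor, and the coefficients of variation stay in a fixed compact subset of $(0,\infty)$.

## 3. A Log-Determinant Characterization

For a positive definite $n\times n$ matrix $H$, let

$$
V(H)=\left(\frac{\prod_{i}(1+H_{ii})}{\det H}\right)^{1/2}.
$$

Hadamard's inequality gives $V(H)\ge1$. Define

$$
\Delta(A,\tau)=\inf_{H\succ0,\;B}\Big\{V(H):\ \|a_j-b_j\|_1\le\tau_j,\ \ b_j^\top Hb_j+\|a_j-b_j\|_1^2\le1,\ \ j\in[m]\Big\}. \tag{3}
$$

A feasible pair describes the demand law $Bz$ with $z\sim\mathcal N(x,H)$. It spends the tolerance on replacing $A$ by $B$, and the variance on perturbing the decision. The next theorem shows that no placement and reweighting of scenarios does substantially better than this linear Gaussian construction.

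**Theorem 1.** *For all $m,n$, all $A\in\mathbb R^{m\times n}$, and all $\tau\in[0,1]^m$, the following hold.*

*(i) With arbitrary tolerances,*

$$
\Delta(A/20,\tau)\;\le\;N^*(A,\tau)\;\le\;U\big(\Delta(A,\tau)\big).
$$

*(ii) With exact means,*

$$
\Delta(c_0A,0)\;\le\;N^*(A,0)\;\le\;U\big(\Delta(A,0)\big).
$$

*(iii) Both scalings in (ii) are optimal. For every $c>c_0$, there is $a>0$ such that $\Delta(caI_n,0)/N^*(aI_n,0)$ grows exponentially in $n$. For every $c\in(0,1)$, there is $a>0$ such that this ratio decays exponentially.*

For exact means, the program therefore determines $\log N^*$ within the factor $\pi e/2<4.27$, apart from logarithmic terms.

**Corollary 1.** *With $\Gamma=\log\Delta(A,0)$,*

$$
\frac{2}{\pi e}\,\Gamma\;\le\;\log N^*(A,0)\;\le\;\Gamma+2\log(1+\Gamma)+\log(1000m).
$$

**Remark 1.** The lower bounds remain valid under any restriction on the scenarios. The upper bounds use scenarios in $\mathbb R^m$, and we do not claim them under a sign restriction. The results concern formulations that list joint scenarios. Letting the scenarios move with $x$ avoids such a list. So does treating each marginal separately when the cost is separable, as in Basciftci et al. (2021). ■

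## 4. A Scenario-Generation Algorithm

### 4.1. Dual Formulation

Fix a working matrix $\hat A\in\mathbb R^{m\times n}$ and $\epsilon\in(0,1/100]$. For $d\in\mathbb R^m_+$, define

$$
C(d)=\epsilon^2I+\hat A^\top D\hat A,\qquad 
\Phi(d)=\min_{w>0}\Big\{\log\det\big(I+W^{-1}C(d)\big)+\sum_iw_i\Big\}. \tag{4}
$$

This problem is smooth and strictly convex in $\log w$. Denote its solution by $w(d)$, and put $\kappa(d)=\sum_iw_i(d)$. The penalty and the dual objective are

$$
\Pi(d)=\sum_j\big(d_j+2\tau_j\sqrt{d_j}\big),\qquad \Psi(d)=\Phi(d)-\Pi(d).
$$

Every $d$ certifies a lower bound on the size of every admissible support.

**Proposition 2.** *For all $d\ge0$ and $\rho\in(0,4]$,*

$$
2\log N^*(\rho\hat A,\tau)\ge\Psi(d)+2\kappa(d)\log(c_0\rho)-9n\epsilon. \tag{5}
$$

### 4.2. A Local Search Method

Although $\Psi$ need not be concave, approximate optimality under $m+1$ simple moves suffices.

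**Algorithm 1.** *Input:* $A$, $\tau$, and $\epsilon\in(0,1/100]$.

1. Set $\hat A=5A$, $d=0$, and $s_j=\max\{\tau_j^2,\epsilon^2\}$.
2. While one of the moves $d\leftarrow\frac23d$ and $d\leftarrow d+s_je_j$, $j\in[m]$, increases $\Psi$ by more than $\epsilon^3$, make that move.
3. Set $C=C(d)$, $w=w(d)$, and $H=(W+C)^{-1}$.
4. If $\tau_j<\epsilon$, set $b_j=a_j$. Otherwise, put $w'=w(d+s_je_j)$ and set $b_j=(\min\{W,W'\}+C)(W'+C)^{-1}a_j$, where the minimum is entrywise.
5. Return $\lfloor U(V(H))\rfloor$ independent copies of $Bz$, where $z$ has independent coordinates $z_i\sim\mathcal N(0,1+H_{ii})$.

**Theorem 2.** *Let $R=\max_j\|a_j\|_2$. Step 2 makes at most $\epsilon^{-3}n\,(1+\log(2+25R^2))$ moves. The pair $(B,H)$ is feasible in (3), and*

$$
V(H)\le e^{5n\epsilon}\,N^*(20A,\tau).
$$

*The returned support is admissible for $(A,\tau)$ with probability at least $0.99$.*

With $\epsilon=1/(100n)$, the prefactor is below $1.06$, and Steps 1–4 solve $O(mn^4\log(2+R))$ instances of (4).

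**Remark 2.** The result has a meaning outside DRO. The number $\lceil\log_2N^*(A,\tau)\rceil$ is the shortest length of a randomized encoding of $x\in[-1,1]^n$ from which a fixed decoder estimates each $a_j^\top x$ with bias at most $\tau_j$ and mean squared error at most one. ■

## 5. Analytical Instances

### 5.1. Concentrated and Diffuse Dependence

**Proposition 3.** *Let $a>0$ and $t\in[0,1]$.*

*(i) We have $\Delta(aI_n,0)=(1+a^2)^{n/2}$.*

*(ii) If $a\le t$, then $N^*(aI_n,t\mathbf 1)=1$. If $a>t$, then*

$$
\log N^*(aI_n,t\mathbf 1)\ge\frac n2\Big(\frac{a-t}{1+a}\Big)^2.
$$

*(iii) If every entry of $A$ has absolute value at most $a/n$, then $N^*(A,0)\le U(e^{a^2/2})$.*

In all three parts, the decision can move each mean by at most $a$. Diffuse substitution needs $O(m)$ scenarios for fixed $a$, whatever the rank of $A$. Own-price effects need exponentially many as soon as they exceed the tolerance.

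### 5.2. Out-of-Sample Performance

A modeler also wants the DRO value to bound the true expected cost. Suppose that the true demand is $Ax+\zeta$, where $\zeta$ has mean zero, marginal variances $\sigma_j^2$, and $K$ possible values. Let $\mathcal P^+(x)$ be defined as in (2), with second-moment bound $\sigma_j^2+1$ and arbitrary tolerances $\tau_j\in[0,\infty]$. Thus units are chosen so that the *slack* in each variance bound is one.

Call $\Xi$ *safe* if, for every $x\in[-1,1]^n$, the set $\mathcal P^+(x)$ is nonempty and

$$
\max_{p\in\mathcal P^+(x)}\mathbb E_p[h(\xi)]\ge\mathbb E[h(Ax+\zeta)]
$$

for every convex piecewise-linear $h$. Every such $h$ is the value of a linear recourse problem with an uncertain right-hand side.

**Theorem 3.** *For every $A$, $\zeta$, and $\tau$, the smallest size $N^{\rm safe}$ of a safe support satisfies*

$$
\Delta(c_0A,0)\;\le\;N^{\rm safe}\;\le\;K\cdot U\big(\Delta(A,0)\big).
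$$

For example, take 40 products, and let each price move its own mean by up to one standard deviation in either direction. If the variance bounds exceed the true variances by 20%, then $A=\sqrt5\,I_{40}$. Every safe support then has at least $(1+10/(\pi e))^{20}>5\times10^6$ points. Without decision dependence, $K$ points suffice.

## 6. Conclusion

Decision dependence determines how many scenarios a finite-support DRO model needs before any optimization begins. Program (3) measures this number for every affine model of the mean, and Algorithm 1 attains it up to the stated factors. Mean tolerances can make nonemptiness cheap, but they do not remove the cost of excluding postdecision disappointment.

We have not optimized the constant 20. Its best value remains open, as does a matching upper bound for nonnegative scenarios.

---

# Electronic Companion

## EC.1. Proof for the Problem Formulation

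**Proof of Proposition 1.** We use the identity

$$
\mathbb E\xi_j^2=\mu_j^2+2\mu_j(\mathbb E\xi_j-\mu_j)+\mathbb E(\xi_j-\mu_j)^2. \tag{EC.1}
$$

By (EC.1), a law satisfying (1) at $x'\in\mathcal X$ has bias at most $\Lambda t_j$ and root mean squared deviation from $\mu_j(x')$ at most $\Lambda s_j-R_j$. Write $x\in\operatorname{conv}\mathcal X$ as the mean of a finitely supported random $x'\in\mathcal X$, with $x'=x$ if $\mathcal X$ is convex, and mix the corresponding laws.

The standard deviation of $\mu_j(x')$ is at most $R_j$. Relative to $\mu_j(x)$, the mixture therefore has bias at most $\Lambda t_j$ and, by Minkowski's inequality, root mean squared deviation at most $\Lambda s_j$. The map $\xi_j\mapsto(\xi_j-\mu_j(x_0))/(\Lambda s_j)$ gives an admissible support for $(\alpha A/\Lambda,\tau)$.

Conversely, apply $\xi_j\mapsto\mu_j(x_0)+s_j\xi_j$ to an admissible support for $(A,\tau)$. By (EC.1), the resulting laws satisfy (1), except possibly for the lower bounds on the second moments.

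Choose $M$ with $M^2\ge\sup_x\sum_j\overline\tau_\sigma S_j(x)$. Add independent symmetric noise on $\{0,\pm Me_1,\dots,\pm Me_m\}$, giving the pair $\pm Me_j$ total probability $(\overline\tau_\sigma S_j(x)-\mathbb E\xi_j^2)/M^2$. This preserves the means and raises each second moment to its upper bound. The support grows by a factor of at most $2m+1$. □

## EC.2. Sampling an Admissible Support

We use three standard results.

- Marginals of log-concave functions are log-concave (Prékopa 1973).
- The entropy inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ for measurable $f\ge0$.
- Take an independent sample from any law on $\mathbb R^r$, of size at least $\max\{\frac4\beta\log_2\frac2\delta,\frac{8(r+1)}\beta\log_2\frac{13}\beta\}$. With probability at least $1-\delta$, it meets every closed halfspace of probability greater than $\beta$ (Blumer et al. 1989, Theorem 2.1).

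**Lemma EC.1.** *Let $Q$ have a positive log-concave density on $\mathbb R^n$, and let $B\in\mathbb R^{m\times n}$. Suppose that for each $x\in[-1,1]^n$ there is a law $P_x$ with $\mathrm{KL}(P_x\|Q)\le\gamma$ under which $\xi=Bz$ satisfies (2). Then $\lfloor U(e^\gamma)\rfloor$ independent copies of $Bz$, $z\sim Q$, form an admissible support with probability at least $0.99$.*

**Proof.** Fix $x$. Let $q$ be any nonnegative combination of the $3m$ functions

$$
\pm(\xi_j-a_j^\top x)-\tau_j,\qquad(\xi_j-a_j^\top x)^2-1 .
$$

By Farkas' lemma, $\mathcal P(x)$ is nonempty if $\Xi$ meets $\{q\le0\}$ for every such $q$. We claim that

$$
Q\{q(Bz)\le0\}>\beta:=\frac{e^{-\gamma}}{2e(1+\gamma)}. \tag{EC.2}
$$

The polynomial $z\mapsto q(Bz)$ is convex and has nonpositive $P_x$-mean. If it is constant, the claim is immediate. Otherwise, its distribution function $F$ under $Q$ is continuous. Since the epigraph of the polynomial is convex, Prékopa's theorem shows that $F$ is log-concave.

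The variable $Z=-\log F(q(Bz))$ is standard exponential under $Q$. Because $-\log F$ is convex and nonincreasing, Jensen's inequality gives $\mathbb E_{P_x}Z\ge-\log F(0)=:L$. The entropy inequality now yields

$$
\theta L\le\gamma-\log(1-\theta),\qquad0<\theta<1.
$$

Taking $\theta=1/2$ gives $L<2(1+\gamma)$. If $L>1$, taking $\theta=1-1/L$ gives $e^L\le eLe^\gamma<1/\beta$. If $L\le1$, then $e^L<1/\beta$ directly. This proves (EC.2).

Under the map $\xi\mapsto(\xi_j,\xi_j^2)_{j\in[m]}$, each set $\{q\le0\}$ is the preimage of a closed halfspace of $\mathbb R^{2m}$, or of the whole space. Apply the sampling theorem with $\delta=0.01$. It covers all $x$ and $q$ simultaneously. Since $\log_2(13/\beta)\le6.2(1+\gamma)$, the required sample size is at most $810m(1+\gamma)^2e^\gamma\le\lfloor U(e^\gamma)\rfloor$. □

Now let $(B,H)$ be feasible in (3). Under $P_x=\mathcal N(x,H)$, the variable $b_j^\top z$ has variance $b_j^\top Hb_j$ and bias at most $\|a_j-b_j\|_1$, so (2) holds. With $Q=\mathcal N(0,\operatorname{diag}(1+H_{ii}))$,

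$$
\mathrm{KL}(P_x\|Q)=\frac12\sum_i\Big(\frac{x_i^2+H_{ii}}{1+H_{ii}}-1\Big)+\log V(H)\le\log V(H). \tag{EC.3}
$$

Hence Lemma EC.1 applies with $e^\gamma=V(H)$.

## EC.3. Proofs of Section 4

Fix $d\ge0$. Write $C=C(d)$, $w=w(d)$, $\kappa=\kappa(d)$, $H=(W+C)^{-1}$, and $\ell=\log\det(I+W^{-1}C)$. Thus $\Phi(d)=\ell+\kappa$. Let $f_C$ denote the objective in (4).

**Lemma EC.2.** *The minimizer $w$ exists and is unique, and the following hold.*

*(i) $w_i(1+H_{ii})=1$, $\ V(H)=e^{\ell/2}$, and $H\preceq I/\epsilon$.*

*(ii) For every $t\in(0,\infty)^n$, $\ \log\det(I+\operatorname{diag}(t)W^{-1}C)\ge\ell+\sum_iw_i\log t_i$.*

*(iii) For every $w'>0$, $\ f_C(w')\ge\Phi(d)+\frac12\sum_i(w_i'-w_i)_+^2/w_i'$.*

*(iv) For $0<\lambda\le1$, $\ \Phi(\lambda d)\ge\Phi(d)+\kappa\log\lambda$.*

**Proof.** Expansion in principal minors gives

$$
\det(I+W^{-1}C)=\sum_{J\subseteq[n]}\det C_{JJ}\prod_{i\in J}w_i^{-1}.
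$$

All coefficients are positive. The logarithm of this sum is therefore convex in $\log w$, and $f_C$ is strictly convex and coercive in $\log w$.

Stationarity reads $H_{ii}-1/w_i+1=0$, which gives the first two claims of (i). Since $H\preceq(W+\epsilon^2I)^{-1}$, we have $w_i=1-w_iH_{ii}\ge\epsilon^2/(w_i+\epsilon^2)$. Hence $w_i+\epsilon^2\ge\epsilon$, which gives the third.

At the minimizer, the derivative of the log-determinant with respect to $-\log w_i$ is $1-w_iH_{ii}=w_i$. Thus (ii) is the tangent inequality. Taking $t_i=\lambda w_i/w_i'$ in (ii) gives

$$
f_{\lambda C}(w')\ge\Phi(d)+\kappa\log\lambda+\sum_i\int_{w_i}^{w_i'}\frac{u-w_i}{u}\,du .
$$

Each integral is at least $(w_i'-w_i)_+^2/(2w_i')$. Setting $\lambda=1$ proves (iii). For (iv), use $C(\lambda d)\succeq\lambda C$ and minimize over $w'$. □

For a finite set $\Xi\subset\mathbb R^m$ and $u,y\in\mathbb R^m$, define

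$$
r_\Xi(u,y)=\min_{\xi\in\Xi}\|D^{1/2}(u-\xi)+y\|_2^2-\|y\|_2^2 .
$$

The next lemma constructs a random decision and a random test direction that no small support can serve.

**Lemma EC.3.** *Let $0<\rho\le4$. There are jointly distributed $X\in[-\rho,\rho]^n$ and $Y'\in\mathbb R^m$, with $\mathbb E|Y'_j|\le1$, such that every nonempty finite $\Xi$ satisfies*

$$
2\log|\Xi|\ge\Phi(d)+2\kappa\log(c_0\rho)-\mathbb E\,r_\Xi(\hat AX,Y')-9n\epsilon .
$$

**Proof.** Put $k=m+n$ and

$$
L=\begin{pmatrix}D^{1/2}\hat A\\ \epsilon I\end{pmatrix},\qquad M=I_k+LW^{-1}L^\top .
$$

Then $L^\top L=C$ and $\log\det M=\ell$. Let $Y=(Y',Y'')\sim\mathcal N(0,M^{-1})$. Since $M\succeq I$, every coordinate satisfies $\mathbb E|Y_j|\le1$.

Set $G=W^{-1}L^\top Y$. By the Woodbury identity, $G$ has covariance $W^{-1}-H$. Each $G_i$ is therefore standard normal, by Lemma EC.2(i). Moreover,

$$
\mathbb E\|Y\|_2^2=\operatorname{tr}M^{-1}=k-\operatorname{tr}(W\operatorname{Cov}G)=k-\kappa. \tag{EC.4}
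$$

Let $\phi(t)=\rho\operatorname{erf}(t/\sqrt2)$ and $X_i=\phi(G_i)$. Since $\phi'(t)=\rho\sqrt{2/\pi}\,e^{-t^2/2}$, we have $\mathbb E\log\phi'(G_i)=\log(c_0\rho)$.

Consider $Z=Y+LX$ as a function of $Y$. Its Jacobian is the bounded symmetric matrix

$$
I_k+L\operatorname{diag}(\phi'(G_i))W^{-1}L^\top\succeq I_k,
$$

so the map is a diffeomorphism. The Jacobian determinant equals $\det(I+\operatorname{diag}(\phi'(G_i))W^{-1}C)$. By change of variables and Lemma EC.2(ii), the differential entropy of $Z$ satisfies

$$
\operatorname{Ent}(Z)\ge\operatorname{Ent}(Y)+\ell+\kappa\log(c_0\rho)=\frac k2\log(2\pi e)+\frac\ell2+\kappa\log(c_0\rho). \tag{EC.5}
$$

Let $g$ be the equal mixture of standard Gaussian densities centered at the points $(D^{1/2}\xi,0)$, $\xi\in\Xi$. Let $\delta(Z)$ be the distance from $Z$ to the nearest center. Nonnegativity of relative entropy gives

$$
\operatorname{Ent}(Z)\le-\mathbb E\log g(Z)\le\log|\Xi|+\frac k2\log(2\pi)+\frac12\mathbb E\,\delta(Z)^2. \tag{EC.6}
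$$

Finally,

$$
\delta(Z)^2=\|Y\|_2^2+r_\Xi(\hat AX,Y')+2\epsilon X^\top Y''+\epsilon^2\|X\|_2^2 .
$$

The last two terms have total expectation at most $n(2\epsilon\rho+\epsilon^2\rho^2)\le9n\epsilon$. Combining this with (EC.4)–(EC.6) proves the lemma. □

**Proof of Proposition 2.** Let $\Xi$ be admissible for $(\rho\hat A,\tau)$, and let $x\in[-\rho,\rho]^n$. Bound the minimum in $r_\Xi$ by the average under a member of $\mathcal P(x/\rho)$. By (2),

$$
r_\Xi(\hat Ax,y)\le\sum_j\big(d_j+2\tau_j\sqrt{d_j}\,|y_j|\big).
$$

Thus $\mathbb E\,r_\Xi(\hat AX,Y')\le\Pi(d)$, and Lemma EC.3 gives (5). □

The last lemma concerns a row whose multiplier can be raised with little gain. Such a row splits into a part of small variance and a part that the tolerance can absorb.

**Lemma EC.4.** *Fix $j$ and $s>0$. Put $w'=w(d+se_j)$ and $b=(\min\{W,W'\}+C)(W'+C)^{-1}\hat a_j$. There are $\chi,q\ge0$ such that*

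$$
\frac\chi2+\log(1+sq)\le\Phi(d+se_j)-\Phi(d),\qquad b^\top Hb\le q,\qquad\|\hat a_j-b\|_1^2\le\chi q .
$$

*In particular, $\hat a_j^\top H\hat a_j\le q\,(1+\sqrt{\chi/\epsilon})^2$.*

**Proof.** Set

$$
u=(W'+C)^{-1}\hat a_j,\qquad q=u^\top(W'+C)u,\qquad\chi=\sum_i\frac{(w_i'-w_i)_+^2}{w_i'} .
$$

The matrix determinant lemma gives $\Phi(d+se_j)=f_C(w')+\log(1+sq)$. Lemma EC.2(iii) then yields the first inequality.

Let $P=\min\{W,W'\}+C$. Then $P\preceq H^{-1}$, $P\preceq W'+C$, and $b=Pu$. Hence $b^\top Hb\le b^\top P^{-1}b=u^\top Pu\le q$.

Next, $\hat a_j-b=(W'-W)_+u$. By Cauchy–Schwarz, $\|\hat a_j-b\|_1^2\le\chi\,u^\top W'u\le\chi q$. The final claim follows from the triangle inequality in the norm induced by $H$, together with $H\preceq I/\epsilon$. □

**Proof of Theorem 2.** *Termination.* Put $t=\sum_jd_j$, and evaluate the objective of (4) at $w_i=1+t/n$. Since $\operatorname{tr}C\le n\epsilon^2+25R^2t$, the arithmetic–geometric mean inequality gives

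$$
\Psi(d)\le\Phi(d)-t\le n+n\log(2+25R^2).
$$

As $\Psi(0)\ge0$, the bound on the number of moves follows. From now on, $d$ is the final iterate.

*Feasibility.* Apply Lemma EC.4 with $s=s_j\le1$. The corresponding move was rejected, so

$$
\frac\chi2+\log(1+sq)\le s+2\tau_j\sqrt s+\epsilon^3\le3.01\,s .
$$

Write $\chi=2s\eta$. Convexity of the exponential gives

$$
1+sq\le e^{s(3.01-\eta)}\le1+s\,(e^{3.01-\eta}-1).
$$

Since $(1+2\eta)e^{-\eta}\le2e^{-1/2}$, we obtain

$$
(1+2\eta)\,q\le2e^{2.51}<24.7 .
$$

If $\tau_j\ge\epsilon$, then $s=\tau_j^2$. Lemma EC.4 gives $\|\hat a_j-b\|_1^2\le25\tau_j^2$ and $b^\top Hb+\|\hat a_j-b\|_1^2\le25$. Since $a_j=\hat a_j/5$ and $b_j=b/5$, row $j$ satisfies the constraints of (3).

If $\tau_j<\epsilon$, then $s=\epsilon^2$. The last claim of the lemma and Cauchy–Schwarz give

$$
\hat a_j^\top H\hat a_j\le q\,(1+\sqrt{2\epsilon\eta})^2\le(1+\epsilon)(1+2\eta)\,q<25 .
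$$

Thus $b_j=a_j$ satisfies the constraints of (3).

*Value.* The move to $\frac23d$ was also rejected. By Lemma EC.2(iv) and the inequality $\Pi(\lambda d)\le\sqrt\lambda\,\Pi(d)$ for $\lambda\le1$,

$$
(1-\sqrt{2/3})\,\Pi(d)\le\kappa\log\tfrac32+\epsilon^3 .
$$

Hence $\Pi(d)\le2.21\kappa+6\epsilon^3$. Apply (5) with $\rho=4$. Since $1+2\log(4c_0)=\log(32/\pi)>2.32$,

$$
2\log N^*(20A,\tau)\ge\ell+2.32\kappa-\Pi(d)-9n\epsilon\ge\ell-10n\epsilon .
$$

This is the stated bound, because $V(H)=e^{\ell/2}$. Admissibility of the sample follows from Lemma EC.1 and (EC.3). □

## EC.4. Proofs of Section 3

**Proof of Theorem 1.** The upper bounds follow from Lemma EC.1 and (EC.3) on taking the infimum in (3). Letting $\epsilon\downarrow0$ in Theorem 2 gives $\Delta(A,\tau)\le N^*(20A,\tau)$, which proves (i).

For (ii), take $\tau=0$ and $\hat A=c_0A$. The function $\Phi$ is upper semicontinuous, being an infimum of continuous functions. Evaluating (4) at $w=\mathbf 1$ shows that it grows at most logarithmically. Thus $\Psi(d)=\Phi(d)-\sum_jd_j$ has a global maximizer $d$.

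For every $s>0$, Lemma EC.4 now gives $\chi\le2s$ and $q\le(e^s-1)/s$. Letting $s\downarrow0$ in its last claim yields $\hat a_j^\top H\hat a_j\le1$. Therefore $\Delta(c_0A,0)\le e^{\ell/2}$.

Maximality and Lemma EC.2(iv) also give $(1-\lambda)\sum_jd_j\le\kappa\log(1/\lambda)$. Letting $\lambda\uparrow1$ yields $\sum_jd_j\le\kappa$. Consequently,

$$
\Psi(d)\ge\ell\ge2\log\Delta(c_0A,0). \tag{EC.7}
$$

Apply (5) with $\rho=1/c_0<4$, and let $\epsilon\downarrow0$. This proves (ii).

For (iii), we use Proposition 3, whose proof does not rely on (iii). First let $c>c_0$. Apply Lemma EC.1 with $B=I$ and $P_x=\mathcal N(ax,I)$, and let $Q$ have independent coordinates with density

$$
\frac{\exp\big(-(|z|-a)_+/\sqrt a\big)}{2a+2\sqrt a}.
$$

Under $P_x$, we have $\mathbb E(|z_i|-a)_+\le1$. The relative entropy per coordinate is therefore at most

$$
\log(2a+2\sqrt a)-\tfrac12\log(2\pi e)+a^{-1/2}\le\log(c_0a)+2a^{-1/2}.
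$$

Hence $\log N^*(aI_n,0)\le n\big(\log(c_0a)+2a^{-1/2}\big)+O(\log n)$, whereas $\log\Delta(caI_n,0)\ge n\log(ca)$. Any sufficiently large $a$ proves the first claim.

Now let $c<1$, and choose $a>0$ with $c(1+a)<1$. Proposition 3 gives

$$
\log N^*(aI_n,0)-\log\Delta(caI_n,0)\ge\frac{na^2}{2}\Big(\frac1{(1+a)^2}-c^2\Big),
$$

which is a positive multiple of $n$. □

**Proof of Corollary 1.** If $H$ is feasible for $(c_0A,0)$, then $c_0^2H$ is feasible for $(A,0)$. Write

$$
2\log V(H)=\sum_i\log\Big(1+\frac1{H_{ii}}\Big)+\log\frac{\prod_iH_{ii}}{\det H}.
$$

The last term is nonnegative and unchanged by scaling $H$. Also, $\log(1+t/c_0^2)\le c_0^{-2}\log(1+t)$ for $t\ge0$. Thus $\log V(c_0^2H)\le c_0^{-2}\log V(H)$, and so $\log\Delta(c_0A,0)\ge c_0^2\Gamma$. Now apply Theorem 1(ii). □

## EC.5. Proofs of Section 5

**Proof of Proposition 3.** For (i), the constraints are $H_{ii}\le a^{-2}$. Hadamard's inequality gives $V(H)^2\ge(1+a^2)^n$, with equality at $H=a^{-2}I$.

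For (ii), the support $\{0\}$ is admissible when $a\le t$. Suppose that $a>t$ and that $\Xi$ is admissible. Draw $X$ uniformly from $\{-1,1\}^n$, and then draw $\xi$ from a member of $\mathcal P(X)$. Put $M_i=\mathbb E[X_i\mid\xi]$. Independence of the $X_i$ and Pinsker's inequality bound the mutual information as follows:

$$
\log|\Xi|\ge I(X;\xi)\ge\sum_iI(X_i;\xi)\ge\frac12\sum_i\mathbb EM_i^2 .
$$

By (2), $\mathbb E[M_i\xi_i]=\mathbb E[X_i\xi_i]\ge a-t$ and $\mathbb E\xi_i^2\le(1+a)^2$. Cauchy–Schwarz gives $\mathbb EM_i^2\ge(a-t)^2/(1+a)^2$.

For (iii), the pair $B=A$, $H=(n/a^2)I$ is feasible, and $V(H)=(1+a^2/n)^{n/2}\le e^{a^2/2}$. Apply Lemma EC.1 and (EC.3). □

**Proof of Theorem 3.** For the upper bound, let $\Xi_0$ be a smallest admissible support for $(A,0)$, and take $\Xi=\Xi_0+\operatorname{supp}\zeta$. Given $x$, let $\xi_0$ be supported on $\Xi_0$, satisfy (2) with zero tolerance, and be independent of $\zeta$. The law of $\xi_0+\zeta$ belongs to $\mathcal P^+(x)$. Jensen's inequality, conditionally on $\zeta$, gives $\mathbb Eh(\xi_0+\zeta)\ge\mathbb Eh(Ax+\zeta)$. Hence $N^{\rm safe}\le KN^*(A,0)$, and Theorem 1 applies.

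For the lower bound, let $\Xi$ be safe. Fix $d\ge0$, $x\in[-1,1]^n$, and $y\in\mathbb R^m$. Let $\zeta_1,\dots,\zeta_K$ be the values of $\zeta$, put $u_l=Ax+\zeta_l$, and define

$$
h(\xi)=\max_{l\in[K]}\Big\{\|D^{1/2}(\xi-Ax)\|_2^2-\|D^{1/2}(u_l-\xi)+y\|_2^2+\|y\|_2^2+r_\Xi(u_l,y)\Big\}.
$$

The quadratic terms in $\xi$ cancel, so $h$ is convex and piecewise linear.

On $\Xi$, the definition of $r_\Xi$ gives $h(\xi)\le\|D^{1/2}(\xi-Ax)\|_2^2$. The worst-case expectation of $h$ is therefore at most $\sum_jd_j(\sigma_j^2+1)$. At the true outcomes, $h(u_l)\ge\|D^{1/2}\zeta_l\|_2^2+r_\Xi(u_l,y)$. Safety thus implies

$$
\mathbb E_\zeta\,r_{\Xi-\zeta}(Ax,y)=\mathbb E_\zeta\,r_\Xi(Ax+\zeta,y)\le\sum_jd_j .
$$

Apply Lemma EC.3 to each translate $\Xi-\zeta_l$, with $\hat A=c_0A$ and $\rho=1/c_0$. The pair $(X,Y')$ is the same for all translates, and $\hat AX=A(c_0X)$ with $c_0X\in[-1,1]^n$. Averaging over $\zeta$ gives

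$$
2\log|\Xi|\ge\Phi(d)-\sum_jd_j-9n\epsilon .
$$

Choose $d$ as in (EC.7), and let $\epsilon\downarrow0$. This yields $|\Xi|\ge\Delta(c_0A,0)$. □
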